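\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Fact}{Fact}
\newenvironment{proof}{\noindent {\textbf{Proof }}}{$\Box$ \medskip}

\newcommand\mbR{\mathbb{R}}
\newcommand\mbC{\mathbb{C}}
\newcommand\mbZ{\mathbb{Z}}
\newcommand\mbF{\mathbb{F}}
\newcommand\av{\mathbf{E}}
\newcommand\Mult{\mathsf{Mult}}
\newcommand\Add{\mathsf{Add}}
\newcommand\Low{\mathsf{Low}}
\newcommand\re{\operatorname{Re}}
\newcommand\tr{\mathrm{tr}}
\newcommand\ket[1]{| #1 \rangle}
\newcommand\bra[1]{\langle #1 |}
\newcommand\qip[2]{\langle #1 | #2 \rangle}

\begin{document}
\title{\bf The Maximum Quantum Incentive\\ on the Superposition of a Correlated Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $p$ be a correlated equilibrium of an $n\times n$ game with payoffs in $[0,1]$, and let the players share the state $\sum_s\sqrt{p(s)}\ket{s}$. Zhang showed that a local quantum operation can multiply a player's payoff by $n^{0.585\ldots}$, or add $1-\tilde O(1/\log n)$ to it. His upper bounds were $n$ and $1-1/n$, which left the following question open.
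\begin{quote}
\emph{How large can the gain on the superposition state be?}
\end{quote}
We obtain new lower and upper bounds for both measures of gain.
\begin{enumerate}
\item The largest multiplicative gain is $(1/4+o(1))n$. More precisely, the factor is at most $(\sqrt n+1)^2/4$, and some game attains this value if and only if there is a regular Hadamard matrix of order $n$, as there is for every power of $4$.
\item The largest additive gain is $1-\Theta(1/\sqrt n)$, with the constant asymptotically between $\sqrt2$ and $2$. A quantum player can even reach payoff exactly $1$ from an equilibrium payoff of $(2+o(1))/\sqrt n$, and for this task the constant $2$ is optimal.
\end{enumerate}
\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Game theory}
In a two-player strategic game, Player 1 picks a row $i$ and Player 2 picks a column $j$. They are paid the $(i,j)$ entries of two matrices $A$ and $B$. To coordinate, they may rely on a referee who draws $(i,j)$ from a public distribution $p$ and privately recommends to each player her own coordinate. Following Aumann \cite{Aum74}, $p$ is a \emph{correlated equilibrium} if obeying is a best response to the other player's obeying. The stability of $p$ depends on how little a recommendation reveals: a player who learned more about the other's move might well act differently.

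\subsection{Quantum games}
Games with quantum strategies go back to Meyer \cite{Mey99} and to Eisert, Wilkens and Lewenstein \cite{EWL99}. We work in the model of Zhang \cite{Zha12}. There the referee hands out the two halves of a quantum state. Each player may apply any quantum operation to her half, and the moves are then read off in the computational basis.

The standard coherent encoding of $p$ is
\[
\ket{\psi(p)}=\sum_{i,j}\sqrt{p_{ij}}\,\ket{i}\ket{j}.
\]
If nobody touches this state, it reproduces $p$. But Player 1 can now make different recommendations interfere, and this may tell her much more about $j$ than a single recommendation does. Zhang \cite[Theorem 1.1]{Zha12} constructed $n\times n$ games with payoffs in $[0,1]$ in which she raises her payoff from $\tilde O(1/\log n)$ to $1-\tilde O(1/\log n)$, and others in which she multiplies it by $n^{\log_2 3-1}=n^{0.585\ldots}$. He also proved that if $\ket{\psi(p)}$ is replaced by an arbitrary state with diagonal $p$, then the largest gains are exactly $1-1/n$ and a factor of $n$.

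His first open problem asks for better lower bounds for $\ket{\psi(p)}$, and whether the upper bounds $1-1/n$ and $n$ can be improved for this state. It also asks whether $A=I$ is always an extremal payoff matrix. To our knowledge, none of the four bounds has been improved since.

\subsection{Our results}
\subsubsection{Question}
An \emph{instance of size $n$} consists of a game $(A,B)$ with $A,B\in[0,1]^{n\times n}$, a correlated equilibrium $p$ of that game, and a local quantum operation $\Phi$ of Player 1. Let $u$ be her expected payoff on $\ket{\psi(p)}$, and let $u'$ be her expected payoff after she applies $\Phi$. We ask for the growth of
\[
\Mult(n)=\sup_{u>0}\frac{u'}{u},\qquad \Add(n)=\sup\,(u'-u),\qquad \Low(n,\epsilon)=\inf_{u'\ge 1-\epsilon}u,
\]
each taken over instances of size $n\ge2$. The first two are the maximum quantum multiplicative and additive incentives of \cite{Zha12}. The third is the lowest equilibrium payoff from which a quantum player can reach $1-\epsilon$.

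\subsubsection{Quantum advantage 1: Ratio of payoffs}
A \emph{Hadamard matrix} of order $n$ is a $\pm1$ matrix $H$ with $H^TH=nI$. We call it \emph{regular} if all its row and column sums are $\sqrt n$.

\begin{Thm}\label{thm:mult}
Every instance of size $n$ satisfies
\begin{equation}\label{eq:mult}
u'\le \frac{(\sqrt n+1)^2}{4}\,u.
\end{equation}
Some instance with $u>0$ attains equality if and only if there is a regular Hadamard matrix of order $n$, which is the case whenever $n$ is a power of $4$. As $n\to\infty$ through all integers, $\Mult(n)=(1/4+o(1))n$.
\end{Thm}

Thus the true exponent is $1$, and the superposition state is asymptotically a factor of $4$ weaker than a general state with the same diagonal. The lower bounds use $A=B=I$. So for the ratio, the identity matrix is exactly extremal when $n$ is a power of $4$, and asymptotically extremal in general. At $n=4$ the theorem shows that the ratio $9/4$ found in \cite{Zha12} is optimal.

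The main work is to prove \eqref{eq:mult} for an arbitrary matrix $A$. The quantum payoff involves products of amplitudes from different rows, whereas the equilibrium constraints see only squares of amplitudes. We pass from the former to the latter by a polynomial identity that loses nothing on the extremal examples.

\subsubsection{Quantum advantage 2: Difference of payoffs}
\begin{Thm}\label{thm:add}
As $n\to\infty$,
\begin{equation}\label{eq:add}
1-\frac{2+o(1)}{\sqrt n}\ \le\ \Add(n)\ \le\ 1-\frac{\sqrt2-o(1)}{\sqrt n}.
\end{equation}
Among instances with $A=I$, the supremum of $u'-u$ is $1-(2+o(1))/\sqrt n$.
\end{Thm}

The distance from $1$ is therefore of order $1/\sqrt n$, far from both $1/\log n$ and $1/n$. We do not determine the constant in \eqref{eq:add}. We do determine it when the quantum player is required to win with certainty.

\begin{Thm}\label{thm:perfect}
\begin{enumerate}
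\item Every instance of size $n$ with $u'=1$ has $u\ge 2/(\sqrt n+1)$. For $n=q^2+q+1$ with $q$ a prime power, there is an instance with $A=B$ and
\[
u=\frac{2}{q+1},\qquad u'=1.
\]
As $n\to\infty$ through all integers, $\Low(n,0)=(2+o(1))/\sqrt n$.
\item For all $n\ge 2$ and $0\le\epsilon\le1/2$, we have $\Low(n,\epsilon)=\Theta\big(1/(\sqrt n+\epsilon n)\big)$, with absolute implied constants.
\end{enumerate}
\end{Thm}

Here the identity matrix is of no use, since $A=I$ and $u'=1$ force $u=1$. Our construction takes two projective planes, one for the distribution and one for the payoffs. A unitary carries the first onto the second, although their incidences are almost unrelated classically. For the converse, we turn any quantum deviation into a classical one and bound the payoff of the latter from below, using the nonnegativity of the amplitudes.

\subsection{More related work}
Wei and Zhang \cite{WZ13} characterized the states on which no quantum deviation is profitable, and bounded the gain on a given state by eigenvalues of matrices built from that state and the game. They later showed that a gain is possible without discord \cite{WZ15}. Other notions of equilibrium with quantum advice are studied in \cite{LaM03,Dec11} and, for Bayesian games, in the recent paper \cite{WSW26}.

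Several of our ingredients are known. The operation in Lemma \ref{lem:regular} is the pretty good measurement \cite{HW94}, and the trace-norm bound on its success probability appears in Montanaro \cite{Mon07}. The classical deviation in Lemma \ref{lem:resample} starts by sampling from the posterior, which is the classical form of that measurement.

Koolen and Moulton \cite{KM01} bounded the trace norm of a graph by $n(\sqrt n+1)/2$. Haemers \cite{Hae08} linked the equality case to regular Hadamard matrices, and Nikiforov \cite{Nik07,Nik16} extended both results to matrices with entries in $[0,1]$. Inequality \eqref{eq:mult} is an analogue of their bound for arbitrary payoffs, distributions and measurements, and we borrow the device of centering entries at $1/2$ from \cite{Nik16}. Projective planes are known to be extremal for the trace norm of regular graphs of given degree \cite{DHK12}. Finally, the pair of planes in Section \ref{sec:planes} is the classical example of \emph{orthogoval} planes; see \cite{CIJ+22} for its history and \cite{IS25} for a use in graph switching.

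\subsection*{Organization}
Section \ref{sec:pre} fixes notation. Section \ref{sec:lower} contains the constructions for all three theorems, and Section \ref{sec:upper} proves the bounds in the other direction. Section \ref{sec:open} lists what remains open.

\section{Preliminaries, quantum model, and notation}\label{sec:pre}
We write $J$ for the all-one matrix, $\|\cdot\|$ for the Euclidean norm, and $\|N\|_{\tr}$ for the sum of the singular values of $N$. The $i$-th coordinate of a vector $f$ is $f(i)$. Usually $i$ denotes the row that is recommended, $k$ the row that is played, and $j$ the column.

\subsection{Classical equilibria}
\begin{Def}
A distribution $p$ on $[n]\times[n]$ is a \emph{correlated equilibrium (CE)} of the game $A=[a_{ij}]$, $B=[b_{ij}]$ if
\[
\sum_j a_{kj}p_{ij}\le\sum_j a_{ij}p_{ij}\quad\forall i,k,
\qquad\text{and}\qquad
\sum_i b_{il}p_{ij}\le\sum_i b_{ij}p_{ij}\quad\forall j,l.
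\]
\end{Def}
Given an instance, put
\[
s_i=\Big(\sum_j a_{ij}p_{ij}\Big)^{1/2},\qquad \ket{s}=\sum_i s_i\ket{i},\qquad \alpha_j=\max_k a_{kj}.
\]
Then $\|s\|^2=u$, and the constraints of Player 1 give
\begin{equation}\label{eq:CE}
\sum_j a_{kj}p_{ij}\le s_i^2\quad\forall i,k,\qquad\text{and hence}\qquad \alpha_jp_{ij}\le s_i^2\quad\forall i,j.
\end{equation}

\subsection{Quantum deviations}
Write $\ket{\psi(p)}=\sum_j\ket{v_j}\ket{j}$, where $\ket{v_j}=\sum_i\sqrt{p_{ij}}\ket{i}$. The operation $\Phi$ is a completely positive trace-preserving map on the first register. Together with the final measurement it defines operators $E_k=\Phi^\dagger(\ket{k}\bra{k})\succeq0$ with $\sum_kE_k=I$, and the outcome $(k,j)$ has probability $\bra{v_j}E_k\ket{v_j}$. Therefore
\begin{equation}\label{eq:payoff}
u'=\sum_j\bra{v_j}M_j\ket{v_j},\qquad\text{where } M_j=\sum_k a_{kj}E_k \text{ satisfies } 0\preceq M_j\preceq\alpha_jI.
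\end{equation}
Throughout, $\eta=1-u'$ and $\Delta=u+\eta=1-(u'-u)$.

In all our constructions $\Phi$ is a unitary $U$. Such an instance can be \emph{padded} to any larger size by passing to $A\oplus I$, $B\oplus I$, $p\oplus 0$ and $U\oplus I$. The new strategies are never recommended and earn nothing against the old ones. So padding preserves the CE property and the values $u$ and $u'$, as well as the conditions $A=I$ and $A=B$.

\subsection{Designs and primes}
\begin{Fact}[Paley \cite{Pal33}]\label{fact:paley}
For every prime $m\equiv3\pmod 4$ there is a Hadamard matrix of order $m+1$.
\end{Fact}
\begin{Fact}[Singer \cite{Sin38}]\label{fact:singer}
Let $q$ be a prime power and $n=q^2+q+1$. There is a set $D\subseteq\mbZ_n$ of size $q+1$ such that every nonzero residue equals $d-d'$ for exactly one pair $(d,d')\in D\times D$.
\end{Fact}
We also use a consequence of the prime number theorem for arithmetic progressions: the largest prime $m\le y$ with $m\equiv 3\pmod 4$ is $(1-o(1))y$ as $y\to\infty$.

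\section{From designs to games: Lower bounds on the incentives}\label{sec:lower}
\subsection{The identity payoff matrix}
When $A=I$, Player 1 is trying to guess $j$. She guesses badly from a classical recommendation if each row of $p$ is spread over many columns. She guesses well from the quantum state if the columns are close to orthogonal. The next lemma makes this quantitative.

\begin{Lem}\label{lem:regular}
Let $N$ be an $n\times n$ matrix with entries in $\{0,1\}$ and all row and column sums equal to $r\ge1$. There is an instance of size $n$ with $A=B=I$ and
\[
u=\frac1r,\qquad u'\ge\frac1r\Big(\frac{\|N\|_{\tr}}{n}\Big)^2 .
\]
\end{Lem}
\begin{proof}
A regular bipartite graph has a perfect matching, so after permuting columns we may assume that $N_{ii}=1$ for all $i$. Let $p=N/(nr)$. Each diagonal entry of $p$ is maximal in its row and in its column. Hence $p$ is a CE of $(I,I)$, and $u=1/r$.

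Take a polar decomposition $N=OS$, with $O$ real orthogonal and $S\succeq0$. If Player 1 applies $O^T$, the matrix of amplitudes changes from $N/\sqrt{nr}$ to $S/\sqrt{nr}$. By Cauchy--Schwarz,
\[
u'=\frac1{nr}\sum_iS_{ii}^2\ge\frac{(\tr\, S)^2}{n^2r},
\]
and $\tr\, S=\|N\|_{\tr}$.
\end{proof}

We apply the lemma to four standard incidence matrices.

\begin{Prop}\label{prop:identity}
There are instances with $A=B=I$ and the following parameters.
\begin{enumerate}
\item Size $n$ and $u'/u\ge(\sqrt n+1)^2/4$, if a regular Hadamard matrix of order $n$ exists.
\item Size $m$ and $u'/u\ge(m+1)/4$, for every prime $m\equiv3\pmod4$.
\item Size $q^2+q+1$, $u=1/(q+1)$ and $u'\ge q/(q+1)$, for every prime power $q$.
\item Size $q\ell$, $u=1/q$ and $u'\ge(1-1/\ell)^2$, for all powers of two $q\ge\ell\ge2$.
\end{enumerate}
\end{Prop}
\begin{proof}
1. Let $H$ be the regular Hadamard matrix and $N=(J+H)/2$. The row and column sums of $N$ are $(n+\sqrt n)/2$, and $4N^TN=nI+(n+2\sqrt n)J$. So one singular value is $(n+\sqrt n)/2$ and the other $n-1$ are $\sqrt n/2$. Their sum is $n(\sqrt n+1)/2$.

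2. Take the matrix of Fact \ref{fact:paley}, and negate rows and columns so that the first row and the first column are all ones. Delete that row and that column, and let $N$ mark the entries $-1$. Each row and column of $N$ has $(m+1)/2$ ones, and $N^TN=\frac{m+1}4(I+J)$. So every singular value is at least $\sqrt{m+1}/2$.

3. With $D$ as in Fact \ref{fact:singer}, let $N_{ij}=1$ exactly when $j-i\in D$. Then $r=q+1$ and $N^TN=qI+J$, so every singular value is at least $\sqrt q$.

4. Let $\pi:\mbF_q\to\mbF_\ell$ be a surjective $\mbF_2$-linear map. Index rows and columns by $\mbF_q\times\mbF_\ell$, and put a one in position $((x,y),(x',y'))$ exactly when $y+y'=\pi(xx')$. Then $r=q$. The inner product of columns $(x',y')$ and $(x'',y'')$ is the number of $x$ with $\pi(x(x'+x''))=y'+y''$. Hence
\[
N^TN=qI+\frac q\ell\,(J_q-I_q)\otimes J_\ell .
\]
The second term vanishes on a space of dimension $q(\ell-1)$, so $\|N\|_{\tr}\ge q(\ell-1)\sqrt q$.
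\end{proof}

The matrix $(J_4-2I_4)^{\otimes t}$ is a regular Hadamard matrix of order $4^t$, so Part 1 applies to every power of $4$. For general $n$, pad the largest instance of Part 2 that has size at most $n$. This gives $\Mult(n)\ge(1/4-o(1))n$. Likewise, pad Part 3 with a prime $q=(1-o(1))\sqrt n$ such that $q^2+q+1\le n$. This gives $u'-u\ge1-(2+o(1))/\sqrt n$ with $A=I$. The lower bounds in Theorems \ref{thm:mult} and \ref{thm:add} follow.

\paragraph{Remark} For $n=4$, Part 1 is the base game of \cite{Zha12} up to a permutation of the columns of $N$. That paper takes tensor powers of $N$ and obtains $(9/4)^t$. The improvement comes from taking tensor powers of $2N-J$.

\subsection{Reaching payoff one}\label{sec:planes}
To win with certainty, Player 1 need not identify $j$. It is enough to rotate $\ket{v_j}$ into the span of the rows that win against $j$. We therefore look for two $0/1$ matrices with the same Gram matrix, such that each row of one has a small overlap with each row of the other.

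\begin{Prop}\label{prop:planes}
For every prime power $q$ there is an instance of size $n=q^2+q+1$ with $A=B$, $u=2/(q+1)$ and $u'=1$.
\end{Prop}
\begin{proof}
Take $D$ from Fact \ref{fact:singer}, and let $R(t)$ be the number of ordered pairs of elements of $D$ with sum $t$. If $d_1+d_2=d_3+d_4$, then $d_1-d_3=d_4-d_2$, so $(d_3,d_4)$ is $(d_1,d_2)$ or $(d_2,d_1)$. Thus $R(t)\le2$ for all $t$. Fix a sum $c$ of two distinct elements of $D$, so that $R(c)=2$. Index the strategies by $\mbZ_n$ and define
\[
N_{ij}=\begin{cases}1&\text{if } j-i\in D\\0&\text{otherwise,}\end{cases}
\qquad
a_{kj}=b_{kj}=\begin{cases}1&\text{if } k-j+c\in D\\0&\text{otherwise,}\end{cases}
\qquad
p=\frac{N}{n(q+1)} .
\]

Suppose that Player 1 is told $i$ and plays $k$. Of the $q+1$ equally likely columns $j$ with $j-i\in D$, she wins against those with $k-j+c\in D$. There are $R(k-i+c)$ of them. Similarly, if Player 2 is told $j$ and plays $l$, he wins against $R(j-l+c)$ of $q+1$ equally likely rows. Both counts are at most $2$, and both equal $2$ for an obedient player. So $p$ is a CE, and $u=2/(q+1)$.

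The columns of $N$ are the indicators of the translates of $-D$, and those of $A$ are the indicators of the translates of $D$. In either family, two distinct translates share exactly one element. Hence $N^TN=A^TA=qI+J$. This matrix is invertible, so $U=AN^{-1}$ is well defined and satisfies $U^TU=I$. After Player 1 applies $U$, the matrix of amplitudes is $A/\sqrt{n(q+1)}$. Every possible outcome now has payoff $1$.
\end{proof}

Padding gives $\Low(n,0)\le(2+o(1))/\sqrt n$. Since also $\Low(n,0)\le1$ for every $n$ (take $A=B=J$), we get $\Low(n,\epsilon)=O(1/\sqrt n)$ for all $n$ and $\epsilon$.

Now suppose that $8/\sqrt n<\epsilon\le1/2$. Choose a power of two $\ell$ with $2/\epsilon\le\ell<4/\epsilon$, and let $q$ be the largest power of two with $q\ell\le n$. Since $\ell<\sqrt n/2$, we have $q>n/(2\ell)>\ell$. Part 4 of Proposition \ref{prop:identity}, padded to size $n$, has $u'\ge1-\epsilon$ and $u<8/(\epsilon n)$. The two bounds together give
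\begin{equation}\label{eq:lowupper}
\Low(n,\epsilon)=O\Big(\frac1{\sqrt n+\epsilon n}\Big)\qquad\text{for }0\le\epsilon\le\tfrac12 .
\end{equation}

\section{Upper bounds on the incentives in general games}\label{sec:upper}
In this section we fix an arbitrary instance of size $n\ge2$. Only the equilibrium constraints of Player 1 will be used.

\subsection{The multiplicative incentive}
By \eqref{eq:CE}, the vector $\sqrt{\alpha_j}\ket{v_j}$ lies coordinatewise between $0$ and $\ket{s}$. The following lemma bounds its contribution to $u'$ by a constant plus a term that is linear in the squared coordinates. Those linear terms can then be summed over $j$ and compared with \eqref{eq:CE}.

\begin{Lem}\label{lem:column}
Let $\gamma\in[2/3,1]$ and $\tau=2\gamma-1$. Given $x_1,\ldots,x_n\in[0,1]$, put $\ket{y}=\sum_is_ix_i\ket{i}$ and $\ket{z}=\sum_is_ix_i^2\ket{i}$. Then for every operator $T$ with $0\preceq T\preceq I$,
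\[
\bra{y}T\ket{y}\le\gamma\re\bra{s}T\ket{z}+\frac{\gamma^2}{4\tau}\|s\|^2 .
\]
\end{Lem}
\begin{proof}
Define
\[
h_0(t)=t-\frac12,\qquad h_1(t)=\gamma t^2-t+\frac{1-\gamma}2,\qquad h_2(t)=h_1(t)+\frac\tau2 .
\]
For all real $t$ and $t'$,
\[
\frac{h_2(t)h_2(t')-h_1(t)h_1(t')}{\tau}=\frac{h_1(t)+h_1(t')}2+\frac\tau4
=\frac\gamma2(t^2+t'^2)-tt'+h_0(t)h_0(t').
\]
Put $\ket{h_a}=\sum_is_ih_a(x_i)\ket{i}$ for $a=0,1,2$. Taking $(t,t')=(x_i,x_l)$ and multiplying by $s_is_l$ gives, entry by entry,
\[
\ket{y}\bra{y}-\frac\gamma2\big(\ket{s}\bra{z}+\ket{z}\bra{s}\big)
=\ket{h_0}\bra{h_0}+\frac1\tau\ket{h_1}\bra{h_1}-\frac1\tau\ket{h_2}\bra{h_2}.
\]
Multiply by $T$ and take the trace. Since $0\preceq T\preceq I$, we obtain
\begin{equation}\label{eq:trace}
\bra{y}T\ket{y}-\gamma\re\bra{s}T\ket{z}\le\sum_is_i^2\Big(h_0(x_i)^2+\frac{h_1(x_i)^2}\tau\Big).
\end{equation}
To bound the right side, note that
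\[
h_0(t)^2=\frac14-t(1-t),\qquad
h_1(t)^2=\frac{(1-\gamma)^2}4+t(1-t)\,(1-\gamma t)(\gamma+\gamma t-1).
\]
The last two factors sum to $\gamma$, so their product is at most $\gamma^2/4\le 1/4<\tau$. Hence for $t\in[0,1]$,
\[
h_0(t)^2+\frac{h_1(t)^2}{\tau}\le\frac14+\frac{(1-\gamma)^2}{4\tau}=\frac{\gamma^2}{4\tau}.
\]
Substituting this into \eqref{eq:trace} proves the lemma.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{thm:mult}.}
In view of Section \ref{sec:lower}, it remains to prove \eqref{eq:mult} and to show that equality forces a regular Hadamard matrix.

\emph{The inequality.} Columns with $\alpha_j=0$ contribute nothing to $u'$, and we omit them from all sums. For the others, let $T_j=M_j/\alpha_j$ and $x_{ij}=\sqrt{\alpha_jp_{ij}}/s_i$, with $x_{ij}=0$ if $s_i=0$. By \eqref{eq:CE}, we have $x_{ij}\in[0,1]$ and $\sum_is_ix_{ij}\ket{i}=\sqrt{\alpha_j}\ket{v_j}$. Let $\ket{z_j}=\sum_is_ix_{ij}^2\ket{i}$. Applying Lemma \ref{lem:column} to each term of \eqref{eq:payoff} gives
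\begin{equation}\label{eq:columns}
u'\le\frac{n\gamma^2}{4\tau}\,u+\gamma\sum_k\re\bra{s}E_k\ket{c_k},
\qquad\text{where }\ket{c_k}=\sum_j\frac{a_{kj}}{\alpha_j}\ket{z_j}.
\end{equation}
If $s_i>0$, then $c_k(i)=\sum_ja_{kj}p_{ij}/s_i$, which lies in $[0,s_i]$ by \eqref{eq:CE}. If $s_i=0$, then $c_k(i)=0$. So we can write $\ket{c_k}=(\ket{s}+\ket{w_k})/2$ with real vectors $w_k$ satisfying $|w_k(i)|\le s_i$, and in particular $\|w_k\|\le\sqrt u$. Using $E_k^2\preceq E_k$ and $\sum_k\bra{s}E_k\ket{s}=u$, we get
\begin{equation}\label{eq:rows}
\sum_k\re\bra{s}E_k\ket{w_k}\le\sum_k\|E_ks\|\,\|w_k\|\le\sqrt u\sum_k\sqrt{\bra{s}E_k\ket{s}}\le\sqrt n\,u.
\end{equation}
The sum over $k$ in \eqref{eq:columns} is therefore at most $(\sqrt n+1)u/2$. Write $\nu=\sqrt n$ and choose $\gamma=(\nu+1)/(\nu+2)\in[2/3,1]$, so that $\tau=\nu/(\nu+2)$. Then
\[
u'\le\Big(\frac{\nu(\nu+1)^2}{4(\nu+2)}+\frac{(\nu+1)^2}{2(\nu+2)}\Big)u=\frac{(\nu+1)^2}4\,u .
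\]

\emph{The case of equality.} Suppose that equality holds with $u>0$. Then every step of \eqref{eq:rows} is tight, so for all $k$ and $i$,
\[
\|E_ks\|^2=\bra{s}E_k\ket{s}=\frac un,\qquad w_k(i)=\pm s_i,\qquad \ket{w_k}=\sqrt n\,E_k\ket{s}.
\]
Since $E_k-E_k^2\succeq0$, the first relation gives $E_k^2\ket{s}=E_k\ket{s}$, that is, $E_k\ket{w_k}=\ket{w_k}$. It follows that $E_l\ket{w_k}=0$ for $l\ne k$, and so $\qip{w_l}{w_k}=\sqrt n\bra{s}E_l\ket{w_k}=0$. Thus the matrix $O$ with columns $w_k/\sqrt u$ is orthogonal. Its $i$-th row is a unit vector with entries $\pm s_i/\sqrt u$, so $s_i^2=u/n$, and $H=\sqrt n\,O$ is a Hadamard matrix. The identity $\sum_k\ket{w_k}=\sqrt n\ket{s}$ says that all row sums of $H$ are $\sqrt n$. Since $H^TH=nI$, so are all its column sums.
\end{proof}

\subsection{The additive incentive}
We now show that a good quantum deviation yields a moderately good classical one. Given her recommendation $i$, a classical player can sample a column from $p(\cdot\,|\,i)$, and then imitate what the quantum player would do against that column. Since $p$ is a CE, this earns at most $u$.

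In this subsection, expectations are over $(i,j)$ drawn from $p$, and we condition only on events of positive probability. Let $\phi_j=v_j/\|v_j\|$, so that $\phi_j(i)=\sqrt{p(i\,|\,j)}$.

\begin{Lem}\label{lem:resample}
There are vectors $f_j\in\mbR^n$ such that
\[
\av\|f_j-\phi_j\|^2\le\eta\qquad\text{and}\qquad u\ge\av\,\big\|\av[f_j\,|\,i]\big\|^2 .
\]
\end{Lem}
\begin{proof}
Let $r_{kj}=\bra{\phi_j}E_k\ket{\phi_j}$. Then $\sum_kr_{kj}=1$ and $u'=\av\sum_ka_{kj}r_{kj}$. Define an isometry $W:\mbC^n\to\bigoplus_k\mbC^n$ and vectors $g_j$ by
\[
W\phi=\bigoplus_kE_k^{1/2}\phi,\qquad g_j=\bigoplus_k\sqrt{a_{kj}}\,E_k^{1/2}\phi_j .
\]
Since $(1-\sqrt a)^2\le1-a$ for $a\in[0,1]$,
\[
\av\|g_j-W\phi_j\|^2=\av\sum_k(1-\sqrt{a_{kj}})^2r_{kj}\le1-u'=\eta .
\]
Fix $i$. The numbers $\av[r_{kj}\,|\,i]$ form a distribution over $k$. By the CE property, Cauchy--Schwarz, and the triangle inequality in each block, in that order,
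\[
\av[a_{ij}\,|\,i]\ \ge\ \sum_k\av[a_{kj}\,|\,i]\,\av[r_{kj}\,|\,i]
\ \ge\ \sum_k\big(\av[\sqrt{a_{kj}r_{kj}}\,|\,i]\big)^2
\ \ge\ \big\|\av[g_j\,|\,i]\big\|^2 .
\]
The average of the left side over $i$ is $u$. Finally, let $f_j$ be the coordinatewise real part of $W^\dagger g_j$. The map $g\mapsto\re W^\dagger g$ is real-linear, does not increase norms, and sends $W\phi_j$ to $\phi_j$. So both estimates pass from $g_j$ to $f_j$.
\end{proof}

The vector $\av[f_j\,|\,i]$ cannot be too short. Roughly, if the $\phi_j$ are concentrated on few coordinates, then its $i$-th coordinate is large. If they are spread out then, being nonnegative, they all lean towards the all-one vector. The parameter $x$ below measures the concentration.

\begin{Lem}\label{lem:scalars}
There are real numbers $X$, $Y$ and $x\in(0,1]$ such that
\[
u\ge X^2+\frac{(Y-X)^2}{n-1},\qquad |X-x|\le\sqrt{\eta x},\qquad Y\ge\frac1x-\sqrt{n\eta}.
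\]
\end{Lem}
\begin{proof}
Take $f_j$ from Lemma \ref{lem:resample}, and put $e_j=f_j-\phi_j$. The random variable $\xi=\phi_j(i)$ takes values in $(0,1]$. Set
\[
x=\av\,\xi,\qquad X=\av f_j(i),\qquad Y=\av\sum_lf_j(l).
\]
Every $z\in\mbR^n$ satisfies $\|z\|^2\ge z(i)^2+\big(\sum_lz(l)-z(i)\big)^2/(n-1)$. Apply this to $z=\av[f_j\,|\,i]$, average over $i$, and use the convexity of the square. This gives the first inequality.

For the second, Cauchy--Schwarz gives
\[
|X-x|=\Big|\av\sum_lp(l\,|\,j)\,e_j(l)\Big|
\le\big(\av\|e_j\|^2\big)^{1/2}\Big(\av\sum_lp(l\,|\,j)^2\Big)^{1/2}
\le\sqrt{\eta\,\av\,\xi^2}\le\sqrt{\eta x}.
\]

For the third, $\sum_l\phi_j(l)=\av[1/\xi\,|\,j]$, whose average is at least $1/x$ by Jensen's inequality. Also $|\av\sum_le_j(l)|\le\sqrt n\,\av\|e_j\|\le\sqrt{n\eta}$.
\end{proof}

\begin{Prop}\label{prop:additive}
Every instance of size $n$ has $\Delta\ge(\sqrt2-O(n^{-1/8}))/\sqrt n$. If $u'=1$, then $u\ge2/(\sqrt n+1)$.
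\end{Prop}
\begin{proof}
Take $X$, $Y$ and $x$ from Lemma \ref{lem:scalars}. If $\eta=0$, then $X=x$ and $Y-X\ge1/x-x\ge0$. Therefore
\[
u\ge x^2+\frac{(1/x-x)^2}{n-1}=\frac{nx^2+x^{-2}-2}{n-1}\ge\frac{2\sqrt n-2}{n-1}=\frac2{\sqrt n+1}.
\]

For general $\eta$ we may assume that $\Delta\le2/\sqrt n$. Let $Z=\big((Y-X)^2/(n-1)+\eta\big)^{1/2}$, so that $X^2+Z^2\le\Delta$. From $x\le|X|+\sqrt{\eta x}\le|X|+(\eta+x)/2$ we get
\[
x\le2\sqrt\Delta+\Delta=O(n^{-1/4}).
\]
Moreover,
\[
\frac1x\le|X|+|Y-X|+\sqrt{n\eta}\le|X|+\sqrt{2n}\,Z .
\]
Multiply by $x$, and use $x\le|X|+\sqrt{\eta x}$ in the last term. Since $|X|Z\le\Delta/2$ and $\sqrt\eta\,Z\le\Delta$, this gives
\[
1\le x\sqrt\Delta+\sqrt{2n}\,\Delta\Big(\frac12+\sqrt x\Big).
\]
The claim follows because $x\sqrt\Delta=O(n^{-1/2})$ and $\sqrt x=O(n^{-1/8})$.
\end{proof}

\subsection{Larger errors and the identity payoff matrix}
One more estimate completes the remaining two theorems.

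\begin{Lem}\label{lem:overlap}
Every instance of size $n$ has $u'\le\sqrt n\,u+\sqrt{nu\eta}$. If $A=I$, then $1\le\sqrt u+\sqrt{nu\eta}$.
\end{Lem}
\begin{proof}
We bound $\sigma=\sum_j\qip{s}{v_j}$ from both sides. By \eqref{eq:CE} and \eqref{eq:payoff},
\[
\qip{s}{v_j}\ge\sqrt{\alpha_j}\,\|v_j\|^2\ge\alpha_j\|v_j\|^2\ge\bra{v_j}M_j\ket{v_j}.
\]
Thus $\sigma\ge u'$. If $A=I$, then all $\alpha_j$ equal $1$, and $\sigma\ge1$.

In the other direction, split $I=M_j+(I-M_j)$ and apply Cauchy--Schwarz to both positive semidefinite forms:
\[
\qip{s}{v_j}\le\|v_j\|\sqrt{\bra{s}M_j\ket{s}}+\sqrt u\,\sqrt{\bra{v_j}(I-M_j)\ket{v_j}} .
\]
Since $\sum_j\bra{v_j}(I-M_j)\ket{v_j}=\eta$, the second terms sum to at most $\sqrt{nu\eta}$. The first terms sum to at most
\[
\Big(n\sum_j\|v_j\|^2\bra{s}M_j\ket{s}\Big)^{1/2}
=\Big(n\sum_k\bra{s}E_k\ket{s}\sum_{i,j}a_{kj}p_{ij}\Big)^{1/2}\le\sqrt n\,u,
\]
where the last step uses \eqref{eq:CE}. If $A=I$, then $M_j=E_j$, and the first terms sum to at most $\big(\sum_j\|v_j\|^2\big)^{1/2}\big(\sum_j\bra{s}E_j\ket{s}\big)^{1/2}=\sqrt u$.
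\end{proof}

In particular, $A=I$ and $u'=1$ imply $u=1$, as claimed in Section \ref{sec:intro}.

\medskip
\begin{proof}\textbf{of Theorem \ref{thm:add}.}
Section \ref{sec:lower} gives the lower bound, using $A=I$. Proposition \ref{prop:additive} gives the upper bound in \eqref{eq:add}. If $A=I$, Lemma \ref{lem:overlap} yields
\[
\Delta\ge2\sqrt{u\eta}\ge\frac{2(1-\sqrt u)}{\sqrt n}\ge\frac{2(1-\sqrt\Delta)}{\sqrt n},
\]
and hence $\Delta\ge(2-o(1))/\sqrt n$.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{thm:perfect}.}
Part 1 follows from Propositions \ref{prop:planes} and \ref{prop:additive} and padding. The upper bound in Part 2 is \eqref{eq:lowupper}. For the lower bound, suppose that $\eta\le\epsilon\le1/2$. Lemma \ref{lem:overlap} gives $1/2\le\sqrt n\,u+\sqrt{nu\epsilon}$. So $\sqrt n\,u\ge1/4$ or $\epsilon nu\ge1/16$, and in either case $u\,(\sqrt n+\epsilon n)\ge1/16$.
\end{proof}

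\section{Concluding remarks and open problems}\label{sec:open}
For $n\times n$ games, we have determined the multiplicative incentive on $\ket{\psi(p)}$ asymptotically, and the distance of the additive incentive from $1$ up to a factor of $\sqrt2+o(1)$. Several finer questions remain.
\begin{enumerate}
\item {\bf (The additive constant)} Does $\sqrt n\,(1-\Add(n))$ converge, and to which point of $[\sqrt2,2]$? By Theorems \ref{thm:add} and \ref{thm:perfect}, a constant below $2$ would require both $A\ne I$ and $u'<1$.
\item {\bf (Exact ratios)} What is $\Mult(n)$ when no regular Hadamard matrix of order $n$ exists? Is $A=I$ still exactly extremal?
\item {\bf (Rectangular games)} The proof of Proposition \ref{prop:additive} never uses the number of columns. What are the best constants when Player 1 has $n$ strategies and Player 2 has arbitrarily many?
\end{enumerate}

\end{document}
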